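\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\renewcommand{\emptyset}{\varnothing}
\newcommand{\bi}{\leftrightarrow}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\Test}{\mathrm{Test}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\sib}{sib}
\DeclareMathOperator{\An}{An}
\numberwithin{equation}{section}

\title[A Short Proof of Ancestor Decomposition]{A Short Proof of Generic
Identifiability by Ancestor Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

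\begin{abstract}
A linear structural equation model is generically identifiable if its
covariance matrix determines its parameters outside a proper algebraic set.
Drton and Weihs gave a polynomial-time sufficient test for this property that
combines the half-trek criterion with Tian's decomposition of ancestral
subgraphs. We give a short, self-contained proof of their result. Two parameter
values with the same covariance matrix differ by a triangular matrix, and the
proof tracks the coordinate subspaces that this matrix preserves. It needs only
the uniqueness of the Cholesky factorization and one elementary determinant. The
argument also shows that all ancestral subsets can be taken into account at the
same polynomial cost.
\end{abstract}

\maketitle

\section{Introduction}

A \emph{linear structural equation model} describes a random vector $X$ in
$\R^n$ as the solution of $X=\lambda_0+\Lambda^TX+\epsilon$, where $\epsilon$ is
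a centered Gaussian vector with covariance matrix $\Omega$. The covariance
matrix of $X$ is then
\begin{equation}\label{eq:sigma}
  \Sigma=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}.
\end{equation}
A mixed graph records which entries of $\Lambda$ and $\Omega$ may be nonzero,
and one would like to read off from the graph whether $\Sigma$ determines a
generic pair $(\Lambda,\Omega)$.

The half-trek criterion (HTC) of \citet*{fdd} is a sufficient condition.
\citet{dw} strengthened it for acyclic graphs by restricting to an ancestral set
of vertices and then applying the decomposition of \citet{tian}. Their main
result, Proposition~3.7 of that paper, states that the resulting algorithm is
sound, accepts every graph that the HTC accepts, accepts a graph on which the
HTC is inconclusive, and runs in time $\cO(n^5)$.

Their proof is brief because it imports its substantial steps. It relies on
Tian's theorem, which reconstructs from $\Sigma$ a covariance matrix for each
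mixed component. It relies on the half-trek theorem, whose proof uses the trek
rule and expands, over systems of treks, a determinant with rows drawn from both
$\Sigma$ and $(I-\Lambda)^T\Sigma$. It also relies on a lemma from the
supplement to \citet{fdd}. The later accounts and extensions known to us, such
as \citet{chen}, \citet{weihs} and \citet{drton}, work with the same tools.

The proof below uses none of these results. We take two parameter values with
the same covariance matrix and study
\[
  M=(I-\Lambda)^{-1}(I-\Lambda').
\]
This matrix is also a quotient of two Cholesky factors. The first description
shows that $M$ respects ancestral sets, and the second that it respects
bidirected components. No covariance matrix of a component has to be
constructed, and no genericity statement has to be moved between models.
Moreover, every kind of vertex that the algorithm may use contributes a row of
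the same matrix $\Omega(I-\Lambda)^{-1}$, whose minors can be handled without
summing over treks.

Several ingredients have precedents. Comparing equivalent structures through a
linear transformation is classical in econometrics \citep{fisher}, as is the use
of residuals as instruments \citep{ht}. The transpose of $M$ is used by
\citet{tde} for non-Gaussian models, and orthogonalization of the errors
underlies \citet{tian}. Our contribution is to run the whole argument on the
invariant subspaces of $M$.

Section~\ref{sec:pre} fixes notation and recalls the HTC.
Section~\ref{sec:main} contains the complete proof. Section~\ref{sec:rep}, which
that proof does not need, addresses the question of Drton and Weihs whether all
ancestral subsets can be considered in polynomial time.
Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Mixed Graphs}

Let $G=(V,D,B)$ be a mixed graph without self-loops, with $n$ vertices, directed
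edges $D$ and bidirected edges $B$. Unless stated otherwise, $G$ is
\emph{acyclic}, meaning that it has no directed cycle. We write
\[
  \pa(v)=\{w:w\to v\},\qquad \sib(v)=\{w:w\bi v\},\qquad N(v)=\{v\}\cup\sib(v),
\]
and $\An(v)$ for the set of vertices with a directed path to $v$, including $v$
itself. These notations extend to sets by taking unions. A set $W$ is
\emph{ancestral} if $\pa(W)\subset W$, and $G_W$ is the subgraph induced by $W$.

A \emph{bidirected component} is a connected component $C$ of $(V,B)$. Its
\emph{mixed component} is the graph on $C\cup\pa(C)$ formed by the directed
edges with head in $C$ and the bidirected edges inside $C$. The vertices of
$\pa(C)\setminus C$ are its \emph{source nodes}.

The parameter space $\Theta$ consists of the pairs of real matrices
$\Lambda=(\lambda_{vw})$ and $\Omega=(\omega_{vw})$ such that $\lambda_{vw}=0$
unless $v\to w$, the matrix $\Omega$ is positive definite, and $\omega_{vw}=0$
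unless $w\in N(v)$. It is a nonempty open subset of a linear space, so a nonzero
polynomial in the free entries vanishes only on a proper algebraic subset of
$\Theta$. Let $\phi_G$ be the map on $\Theta$ defined by~\eqref{eq:sigma}.

\begin{defn}
The graph $G$ is \emph{generically identifiable} if the fiber of $\phi_G$
through $(\Lambda,\Omega)$ is a single point for all $(\Lambda,\Omega)$ outside
a proper algebraic subset of $\Theta$. A single coefficient is generically
identifiable if it is constant on each such fiber. Identifiability is
\emph{rational} if the parameters in question are generically given by rational
functions of $\Sigma$.
\end{defn}

For a matrix $M$, we write $M_{U,W}$ for the submatrix with rows $U$ and columns
$W$, and abbreviate $M_{W,W}$ to $M_W$. The space of vectors supported on $U$ is
$\R^U$. Rows and columns are listed in a topological order, so $I-\Lambda$ is
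unit upper triangular and its inverse is polynomial in $\Lambda$. Recall that a
positive definite matrix equals $R^TR$ for exactly one upper triangular $R$ with
positive diagonal, its \emph{Cholesky factor}.

\subsection{Prior Work and the HTC}\label{sec:htc}

The notions in this subsection are from \citet{fdd}. A \emph{half-trek} from $y$
to $p$ consists of its \emph{start} $y$ and a directed path from some
$q\in N(y)$ to $p$. This path, which may have no edges, is its \emph{right
side}. We say that $Y$ is \emph{linked} to $P$ if $|Y|=|P|$ and there are
half-treks with pairwise vertex-disjoint right sides, one starting at each
vertex of $Y$ and one ending at each vertex of $P$. In the usual terminology,
they form a system of half-treks with no sided intersection.

For a subgraph $H$ of $G$, let $\Test(H,v,A)$ be the statement that some subset
of $A$ is linked to $\pa(v)$ in $H$. It is decided by a maximum flow. Take
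terminals $s,t$, a node $a^L$ for each $a\in A$, and a node $w^R$ for each
vertex $w$ of $H$. Give the non-terminal nodes capacity one and, reading
adjacency in $H$, insert the arcs
\[
  s\to a^L,\qquad a^L\to q^R\ \ (q\in N(a)),\qquad
  u^R\to w^R\ \ (u\to w),\qquad p^R\to t\ \ (p\in\pa(v)).
\]
Paths from $s$ to $t$ are half-treks from $A$ to $\pa(v)$. They are internally
disjoint exactly when their starts are distinct and their right sides are
disjoint. By integrality of flows, $\Test(H,v,A)$ holds if and only if the
maximum flow is $|\pa(v)|$. At most $n$ augmentations of cost $\cO(n^2)$ find
this flow \citep[Chapter~26]{clrs}.

Let $Z(v)$ be the set of vertices that no half-trek from $v$ reaches. In the
notation of \citet{dw}, it is $V\setminus(N(v)\cup htr(v))$. By definition,
\begin{equation}\label{eq:Z}
  Z(v)\text{ is ancestral and disjoint from }N(v).
\end{equation}
The \emph{HTC-algorithm} keeps a set $\Sol$ of solved vertices, initially those
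without parents. For as long as possible, it adds a vertex $v$ for which
\begin{equation}\label{eq:htc}
  \Test\bigl(G,\,v,\,(\Sol\setminus N(v))\cup Z(v)\bigr)
\end{equation}
holds. It returns ``yes'' if it reaches $\Sol=V$.

A graph is \emph{HTC-inconclusive} if this algorithm returns ``no'' although the
necessary condition of \citet[Theorem~2]{fdd} is met. That condition asks for
sets $Y_v\subset V\setminus N(v)$, linked to $\pa(v)$, such that $v\in Y_w$ and
$w\in Y_v$ never hold together.

\section{Ancestral Decomposition by Invariant Subsets}\label{sec:main}

We first record Theorem~3.3 and Corollary~3.4 of \citet{dw}. The identity behind
them is well known \citep[Section~5]{drton}. We include it for completeness and
will not need it afterwards.

\begin{prop}\label{prop:anc}
Let $W$ be ancestral in a mixed graph $G$. Cycles are permitted, with $\Theta$
restricted to invertible $I-\Lambda$. Every coefficient that is generically (or
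rationally) identifiable in $G_W$ is so in $G$.
\end{prop}

\begin{proof}
The $(V\setminus W)\times W$ block of $I-\Lambda$ is zero. Its inverse therefore
has the same zero block, and has $W\times W$ block $(I-\Lambda_W)^{-1}$. Hence
$\Sigma_W=\phi_{G_W}(\Lambda_W,\Omega_W)$. So restriction to $W$ maps fibers
into fibers, and a formula for a coefficient in $G_W$ can be applied to
$\Sigma_W$. A nonzero polynomial vanishing on the exceptional set for $G_W$
serves equally for $G$.
\end{proof}

Now fix two points $(\Lambda,\Omega)$ and $(\Lambda',\Omega')$ of $\Theta$ with
the same covariance matrix. The matrix
\begin{equation}\label{eq:M}
  M=(I-\Lambda)^{-1}(I-\Lambda')=I+(I-\Lambda)^{-1}(\Lambda-\Lambda')
\end{equation}
is unit upper triangular, and~\eqref{eq:sigma} gives
\begin{equation}\label{eq:cong}
  \Omega'=M^T\Omega M.
\end{equation}

\begin{defn}
A set $U\subset V$ is \emph{invariant} if $M$ maps $\R^U$ into itself, that is,
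if $M_{V\setminus U,U}=0$.
\end{defn}

The set $V$ is invariant, and so is any union of invariant sets.
By~\eqref{eq:M}, a singleton $\{v\}$ is invariant if and only if $\Lambda$ and
$\Lambda'$ agree in column $v$. Our goal is thus to show that all singletons are
invariant. The first lemma takes the place of both the ancestral reduction and
Tian's theorem.

\begin{lem}\label{lem:split}
Let $W$ be invariant. Then a subset $U\subset W$ is invariant if
\[
  \text{\rm(a)}\ \ \pa(U)\cap W\subset U
  \qquad\text{or}\qquad
  \text{\rm(b)}\ \ \sib(U)\cap W\subset U.
\]
In particular, every ancestral set is invariant.
\end{lem}

\begin{proof}
Since $M_{V\setminus W,W}=0$, equations~\eqref{eq:M} and~\eqref{eq:cong}
restrict to $(I-\Lambda_W)M_W=I-\Lambda'_W$ and $\Omega'_W=M_W^T\Omega_WM_W$.
Let $R$ and $R'$ be the Cholesky factors of $\Omega_W$ and $\Omega'_W$.
Uniqueness gives $R'=RM_W$, so
\[
  M_W=(I-\Lambda_W)^{-1}(I-\Lambda'_W)=R^{-1}R'.
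\]
Under (a), both matrices in the first quotient preserve $\R^U$. Under (b), both
matrices in the second do. Indeed, let $J$ be diagonal with entries $1$ on $U$
and $-1$ on $W\setminus U$. Then $J\Omega_WJ=\Omega_W$, so $JRJ=R$ by
uniqueness, and likewise $JR'J=R'$. In either case $M_W$ preserves $\R^U$, and
hence so does $M$.
\end{proof}

The next lemma produces invariant singletons. Put
$\Gamma=\Omega(I-\Lambda)^{-1}$, which depends only on the first of our two
points.

\begin{lem}\label{lem:solve}
Let $U$ be invariant and disjoint from $N(v)$. If $\Gamma_{Y,\pa(v)}$ is
invertible for some $Y\subset U$, then $\{v\}$ is invariant.
\end{lem}

\begin{proof}
We have $\Omega_{U,v}=\Omega'_{U,v}=0$. As $U$ is invariant, \eqref{eq:cong}
gives $\Omega'_{U,v}=M_U^T(\Omega M)_{U,v}$, and $M_U$ is invertible. Therefore,
by~\eqref{eq:M},
\[
  0=(\Omega M)_{U,v}=\Gamma_{U,\pa(v)}\,(\Lambda-\Lambda')_{\pa(v),v}.
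\]
The rows indexed by $Y$ force $(\Lambda-\Lambda')_{\pa(v),v}=0$.
\end{proof}

It remains to find invertible submatrices of $\Gamma$. What we need is the case
of \citet[Lemma~2]{fdd} with only one kind of row, and this case has a direct
proof. It begins with the familiar step of discarding the directed edges that
the half-treks do not use.

\begin{lem}\label{lem:det}
If $Y$ is linked to $P$ in $G$, then $\det\Gamma_{Y,P}$ is a nonzero polynomial
in $(\Lambda,\Omega)$.
\end{lem}

\begin{proof}
Let the $i$th half-trek start at $y_i$, and let its right side run from
$q_i\in N(y_i)$ to $p_i$ along $\ell_i$ edges. Set $\lambda_{uw}=t$ on the edges
of these disjoint paths and $\lambda_{uw}=0$ elsewhere. Column $p_j$ of
$(I-\Lambda)^{-1}=\sum_k\Lambda^k$ is then $t^{\ell_j}e_{q_j}$ plus terms of
lower degree in $t$, where $e_q$ is the $q$th standard basis vector. So the
coefficient of $t^{\sum_j\ell_j}$ in $\det(\Gamma_{y_ip_j})$ is
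$\det(\omega_{y_iq_j})$.

We show by induction on $|Y|$ that this last determinant is a nonzero
polynomial. Let $Q$ be the set of the $q_i$. If $Y=Q$, the determinant is a
principal minor of $\Omega$ up to sign. Otherwise choose $y_i\notin Q$. Then
$y_i\bi q_i$, and the variable $\omega_{y_iq_i}=\omega_{q_iy_i}$ occupies only
one entry, because no column is indexed by $y_i$. Its coefficient is the
determinant with the pair $(y_i,q_i)$ removed, which is nonzero by induction.
\end{proof}

Algorithm~\ref{alg:dw} is the algorithm of \citet{dw}, with its two tests
written as a loop.

\begin{algorithm}[ht]
\caption{The test of Drton and Weihs for an acyclic mixed graph $G$.}
\label{alg:dw}
\begin{algorithmic}[1]
\STATE $\Sol\gets\{v:\pa(v)=\emptyset\}$
\REPEAT
  \FOR{each $v\notin\Sol$ in turn}
    \STATE $A_0\gets\bigl((\Sol\setminus N(v))\cup Z(v)\bigr)
            \cap\bigl(\An(v)\cup\sib(\An(v))\bigr)$
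    \STATE $W_1\gets\An(\{v\}\cup A_0)$ and $W_2\gets\An(v)$
    \FOR{$k=1,2$}
      \STATE $C_k\gets$ the bidirected component of $v$ in $G_{W_k}$
      \STATE $H_k\gets$ the mixed component of $C_k$ in $G_{W_k}$
      \STATE $A_k\gets(A_{k-1}\cap C_k)\cup(\pa(C_k)\setminus C_k)$
      \STATE if $\Test(H_k,v,A_k)$ holds, add $v$ to $\Sol$ and go to the next vertex
    \ENDFOR
  \ENDFOR
\UNTIL{$\Sol=V$ or a whole sweep has added no vertex}
\STATE return ``yes'' if $\Sol=V$ and ``no'' otherwise
\end{algorithmic}
\end{algorithm}

\begin{thm}[{\citealp[Proposition~3.7]{dw}}]\label{thm:main}
On acyclic mixed graphs, Algorithm~\ref{alg:dw} has the following properties.
\begin{enumerate}[\rm(i)]
\item If it returns ``yes'', then $G$ is generically identifiable.
\item It returns ``yes'' whenever the HTC-algorithm does.
\item It returns ``yes'' for the graph in Figure~1a of \citet{dw}, which is
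HTC-inconclusive and has the edges
\begin{gather*}
  1\to2,3,6,\qquad 2\to3,4,5,6,\qquad 3\to4,\qquad 4\to5,\\
  1\bi4,6,\qquad 2\bi3,5,6.
\end{gather*}
\item It runs in time $\cO(n^5)$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) For each $v$ with parents, the successful test supplies a set
$Y_v\subset A_1\cup A_2$ that is linked to $\pa(v)$ in $G$. By
Lemma~\ref{lem:det}, the polynomial $f=\prod_v\det\Gamma_{Y_v,\pa(v)}$ is
nonzero. Let $f(\Lambda,\Omega)\ne0$, and let $(\Lambda',\Omega')$ be any point
in the same fiber.

We show that $\{v\}$ is invariant by induction on the order in which vertices
are solved. This is clear if $v$ has no parents. Otherwise consider, just before
$v$ is added to $\Sol$, the set
\[
  U=(\Sol\setminus N(v))\;\cup\;Z(v)\;\cup\;(W_1\setminus C_1)\;\cup\;
    (W_2\setminus C_2).
\]
The first part is invariant by induction. The sets $Z(v)$, $W_1$ and $W_2$ are
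ancestral, hence invariant, and so each $W_k\setminus C_k$ is invariant by
Lemma~\ref{lem:split}(b). Thus $U$ is invariant. It is disjoint from $N(v)$
by~\eqref{eq:Z} and because $N(v)\cap W_k\subset C_k$. It contains
$A_1\cup A_2$, and hence $Y_v$, because $\pa(C_k)\subset W_k$. By
Lemma~\ref{lem:solve}, $\{v\}$ is invariant. It follows that $M=I$, so
$(\Lambda',\Omega')=(\Lambda,\Omega)$.

\smallskip
(ii) We claim that the first test succeeds whenever~\eqref{eq:htc} holds for the
current set $\Sol$. Take half-treks witnessing~\eqref{eq:htc}. Their right sides
lie in $\An(v)$, so their starts lie in $A_0$, and the half-treks lie in
$G_{W_1}$. If a right side is contained in $C_1$, then its start also belongs to
$C_1$, and we keep the half-trek. Otherwise we keep only the directed path from
the last vertex of the right side that is outside $C_1$. That vertex has a child
in $C_1$, namely the next vertex or $v$, so it belongs to
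$\pa(C_1)\setminus C_1$.

The resulting half-treks lie in $H_1$, start in $A_1$, and still have disjoint
right sides. Their starts are distinct, since the old ones lie in $C_1$ and the
new ones lie outside $C_1$ on different right sides. This proves the claim. (For
this step Drton and Weihs cite Lemma~4 of the supplement to \citealp{fdd}.)

Suppose now that the HTC-algorithm returns ``yes'' but Algorithm~\ref{alg:dw}
stops with $\Sol\neq V$. Let $v$ be the first vertex outside this set that the
HTC-algorithm solves. Then~\eqref{eq:htc} holds for $v$ during the last sweep of
Algorithm~\ref{alg:dw}, so that sweep adds $v$. This is a contradiction.

\smallskip
(iii) Vertex $1$ is solved from the start, and we put $Y_1=\emptyset$. The table
lists half-treks to the parents of the other vertices, a single vertex denoting
a half-trek without edges.
\[
\begin{array}{c|c|c|c|c}
 v & \pa(v) & Y_v & \text{half-treks} & C_2\\ \hline
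 2 & \{1\}   & \{1\}   & 1              & \{2\}\\
 4 & \{2,3\} & \{2,3\} & 2;\ 3          & \{1,4\}\\
 5 & \{2,4\} & \{1,4\} & 1\to2;\ 4      & \{2,3,5\}\\ \hline
 3 & \{1,2\} & \{1,5\} & 1;\ 5\bi2      & \\
 6 & \{1,2\} & \{4,5\} & 4\bi1;\ 5\bi2  &
\end{array}
\]
For $v=2,4,5$, the half-treks lie in $H_2$ and $Y_v=\pa(C_2)\setminus C_2$, so
these vertices are solved in the first sweep. After that, \eqref{eq:htc} holds
for $v=3,6$, which are solved by the claim in (ii).

The sets $Y_v$ meet the necessary condition in Section~\ref{sec:htc}. On the
other hand, each $v\ge3$ has two parents and has $1$ or $2$ as a sibling, so
$Z(v)\subset\{1\}$. As long as $\Sol\subset\{1,2\}$, the set in~\eqref{eq:htc}
lies in $\{1,2\}\setminus N(v)$ and has at most one element. Hence the
HTC-algorithm solves no $v\ge3$, and the graph is HTC-inconclusive.

\smallskip
(iv) Every sweep but the last solves a vertex, so there are $\cO(n^2)$ visits to
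vertices. A visit costs a bounded number of graph searches and at most two flow
computations, which is $\cO(n^3)$.
\end{proof}

\begin{rem}
The pseudocode in \citet{dw} can be read differently in two places, and the
proof covers both. First, it prints $G$ rather than $H_1$ in the first flow
problem. Part (i) only needs half-treks in $G$, and part (ii) produces them in
the subgraph $H_1$. Second, one might count parentless vertices of $C_k$ as
source nodes. Siblings of $v$ must then be excluded, or the non-identifiable
graph with edges $1\to2$ and $1\bi2$ would be accepted. The remaining extra
vertices lie in $\Sol\setminus N(v)\subset U$.
\end{rem}

\begin{rem}
Although the theorem does not assert it, identifiability in (i) is rational.
Allow complex parameters, with $\Omega,\Omega'$ symmetric and all principal
minors of $\Omega$ nonzero. In Lemma~\ref{lem:split}, use the factorization
$\Omega_W=R^T\Delta R$ with $R$ unit upper triangular and $\Delta$ invertible
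and diagonal. Such factorizations are unique, and
$\Omega'_W=(RM_W)^T\Delta(RM_W)$ is one. The rest of the proof is unchanged, so
the generic complex fiber is a single point. A dominant map of irreducible
complex varieties with this property is birational
\citep[Proposition~7.16]{harris}. Taking real parts of the inverse gives real
formulas.
\end{rem}

\section{Repeated Decomposition}\label{sec:rep}

Algorithm~\ref{alg:dw} tries two ancestral sets at each visit, and
\citet[Section~5]{dw} ask whether all of them can be considered in polynomial
time. \citet{chen} also decomposes recursively, but does so by enumerating the
sets to be removed. Lemma~\ref{lem:split} shows that the HTC needs no such
enumeration.

Call a set \emph{reachable} if it arises from $V$ by repeatedly passing from a
set $W$ to a subset $U$ satisfying (a) or (b) of Lemma~\ref{lem:split}.
Reachable sets are invariant. For a vertex $y$, start with $W=V$ and alternately
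replace $W$ by the ancestors of $y$ in $G_W$ and by the bidirected component of
$y$ in $G_W$. After $\cO(n)$ graph searches this stabilizes at a reachable set
$K(y)$. These notions come from the theory of nested Markov models, where $K(y)$
is the reachable closure of $y$ \citep{rers,ser}.

Inside $G_{K(y)}$, every vertex is joined to $y$ both by a directed path and by
a bidirected path. So if $K(y)\subset W$, and $U\subset W$ contains $y$ and
satisfies (a) or (b), then $K(y)\subset U$. Thus $K(y)$ is the smallest
reachable set containing $y$, and
\[
  Z^*(v)=\{y:K(y)\cap N(v)=\emptyset\}
\]
is the union of all reachable sets disjoint from $N(v)$.

Call a graph \emph{derived} if it arises from $G$ by any number of steps, each
passing to an ancestral induced subgraph or to a mixed component. Say that $G$
is \emph{solvable by decomposition} if its vertices with parents can be solved
one at a time, each $v$ by the test~\eqref{eq:htc} computed in some derived
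graph $H$ in which $v$ keeps its parents. In that test, the vertices of $H$ that
were solved earlier or have no parents in $H$ count as solved.

\begin{prop}\label{prop:all}
The HTC-algorithm with $Z^*(v)$ in place of $Z(v)$ runs in time $\cO(n^5)$,
returns ``yes'' only for generically identifiable graphs, and returns ``yes''
for every graph that is solvable by decomposition.
\end{prop}

\begin{proof}
Computing all sets $Z^*(v)$ takes time $\cO(n^4)$, after which $\cO(n^2)$ flow
computations suffice. Soundness follows as in Theorem~\ref{thm:main}(i), with
$U=(\Sol\setminus N(v))\cup Z^*(v)$.

For the last assertion, we show by induction that every derived graph $H$
contains a reachable set $W$ such that
\begin{enumerate}[(1)]
\item the edges of $H$ are the directed edges of $G$ with head in $W$ and the
bidirected edges of $G_W$, and
\item every vertex of $H$ outside $W$ lies in $Z^*(v)$ for all $v\in W$.
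\end{enumerate}
For $H=G$, take $W=V$. On passing to an ancestral subset $V'$ of $H$, replace
$W$ by $W\cap V'$, which satisfies (a). On passing to the mixed component of a
bidirected component $C\subset W$, replace $W$ by $C$, which satisfies (b).
Property (2) persists because $W\setminus C$ is reachable and disjoint from
$N(v)$ for $v\in C$. Any other mixed component is a single vertex, for which we
take $W=\emptyset$.

Now let $v$ be solved in $H$, so that $v\in W$, and let $y$ be the start of one
of the half-treks used. If $y\notin W$, then $y\in Z^*(v)$ by (2). If $y\in W$,
then $y\notin N(v)$ by (1). In this case $y$ was solved earlier, or has no
parents in $G$, or lies in $Z_H(v)\cap W$, where $Z_H(v)$ is $Z(v)$ computed in
$H$. By (1) and~\eqref{eq:Z}, this last set satisfies (a) and is disjoint from
$N(v)$, so it lies in $Z^*(v)$.

Hence the same half-treks pass the modified test in $G$ once the earlier
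vertices are solved. By induction, the modified algorithm solves every vertex.
\end{proof}

\section{Conclusion}\label{sec:conc}

Ancestor decomposition is sound because solved vertices, vertices that are not
half-trek reachable, and source nodes of a mixed component all lie in one
invariant set that avoids $v$ and its siblings. Lemmas~\ref{lem:split},
\ref{lem:solve} and~\ref{lem:det} turn this observation into a complete proof,
and Proposition~\ref{prop:all} extends it to arbitrarily nested decompositions.

We have treated only criteria that identify all edges into a vertex at once. We
have not compared Proposition~\ref{prop:all} with the edgewise methods of
\citet{chen}, \citet{weihs} and \citet{kcb}. It would be interesting to know
whether invariant sets simplify those methods too.

\end{document}
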